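\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Trap}}
\newcommand{\pslab}{p_{\mathrm{slab}}}
\newcommand{\Cmix}{C_{\mathrm{mix}}}
\newcommand{\Cvar}{C_{\mathrm{var}}}

\title{Pinching the Latent Universe: A Sharp Cost Exponent of $2/5$ for
Well-Tuned Leapfrog Hamiltonian Monte Carlo on Spike-and-Slab Normal Means Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chin and Nishimura turn a spike-and-slab posterior into a continuous density by
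spreading the spike over an interval, the latent universe. Standard Hamiltonian
Monte Carlo then applies, although the gradient jumps at the ends of the interval.
We determine how much can be gained by redesigning the universe, through any
increasing reparametrization common to all coordinates. We work in the
$d$-dimensional normal means model with fixed prior inclusion probability and
bounded data. The sampler is the Metropolis-adjusted leapfrog algorithm with fully
refreshed Gaussian momentum and a randomized number of steps, and we call it well
tuned if its step size resolves the reparametrization and its acceptance rate is
at least $0.65$. On the original flat universe, every well-tuned sampler needs at
least order $d^{1/2}$ gradient evaluations to mix from a warm start, in the worst
case over the data. We construct a universe with a deliberate bottleneck at each
end on which $d^{2/5}\log^2 d$ evaluations suffice. We also prove that no universe
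allows a well-tuned sampler to improve on order $d^{2/5}$. In particular, no such
redesign recovers the $d^{1/4}$ scaling of smooth targets.
\end{abstract}

\noindent\textbf{Keywords:} spike and slab, Hamiltonian Monte Carlo, leapfrog
integrator, mixing time, lower bound.

\section{Introduction}

Bayesian variable selection often relies on priors under which a coefficient can
be exactly zero. The spike-and-slab prior \citep{mitchell} does this by mixing an
atom with a density, for example
\begin{equation}\label{eq:prior}
x_i\sim(1-\pslab)\,\delta_0+\pslab\,N(0,1).
\end{equation}
The atom is an obstacle for gradient-based samplers. \citet{bierkens} overcome it
with piecewise-deterministic processes that pause at zero. \citet{chin} interpret
the pause as travel through a \emph{latent universe}, a flat stretch of density
that carries the mass of the spike. Other continuous representations of exact
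sparsity appear in \citet{pakman}, \citet{shin}, \citet{xu} and \citet{tran}. An
attraction of the latent universe is that the resulting density can be handed to a
general-purpose sampler, such as Hamiltonian Monte Carlo with the leapfrog
integrator.

Two remarks of \citet{chin} bear on how well this can work. In their Appendix~C,
they argue that for their exactly simulated sampler the flat universe is probably
best among those of other widths, partly because a dip in the latent density slows
the passage between spike and slab. In their Section~3.5, they observe that the
gradient is discontinuous at the ends of the universe, and report that the
numerically integrated samplers nonetheless work well in their experiments. In
high dimensions such discontinuities are known to matter. On smooth product
targets the leapfrog step size scales as $d^{-1/4}$ \citep{beskos}, and
\citet{chen} prove corresponding mixing bounds from a warm start. For a kinked log
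density and a fixed travel time, \citet{dinh} obtain the scaling $d^{-1/2}$.
\citet{crucinio} find an analogous loss for Langevin proposals on the Laplace
distribution. These results, like the lower bounds of \citet{lee}, concern a given
density. The latent density, however, is ours to design.

In this article, we solve the design problem for the normal means model, among
universes obtained by applying one increasing reparametrization to every
coordinate. Under a step size condition and an acceptance rate condition, we show
that the flat universe costs at least order $d^{1/2}$ gradient evaluations. We
then construct a \emph{pinched universe}, whose density nearly vanishes at the two
ends, on which the unmodified leapfrog sampler mixes from a warm start in
$d^{2/5}\log^2d$ evaluations for all bounded data. Thus a dip in the latent
density, of the right depth and width, makes the numerically integrated sampler
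polynomially faster.

Our main result is that the exponent $2/5$ is optimal under the same two tuning
conditions. The universe may depend on $d$ and on the tuning, and its density need
only be locally Lipschitz. We also obtain the optimal cost for shorter
trajectories. With $L\le d^{1/5}$ gradient evaluations per iteration it is
$d^{7/15}L^{-1/3}$, up to a factor of $\log^2d$.

\section{Choosing a universe for the leapfrog integrator}

\subsection{Normal means as a benchmark}

Let $y_i\sim N(x_i,1)$ independently for $i=1,\dots,d$, with independent priors
\eqref{eq:prior} and with $\pslab\in(0,1)$ fixed. This is linear regression with
an orthonormal design. As usual in scaling analyses, the product structure serves
as a benchmark and is not exploited by the sampler. The posterior of $x_i$ is
proportional to
\[
e^{-x^2+y_ix}\,\{w\,\delta_0(\mathrm{d}x)+\mathrm{d}x\},
\qquad w=\sqrt{2\pi}\,(1-\pslab)/\pslab .
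\]
The construction of \citet{chin} sets $x_i=S(\tilde x_i)$, where
$S(\tilde x)=\operatorname{sign}(\tilde x)(|\tilde x|-w/2)_+$, and gives
$\tilde x_i$ the density proportional to $\exp\{-S(\tilde x)^2+y_iS(\tilde x)\}$.

\subsection{From one universe to many}

By a \emph{universe} we mean an increasing bijection $T:\R\to\R$ whose derivative
$r=T'$ is positive and locally Lipschitz. Putting $\varphi=S\circ T$ and
$x_i=\varphi(z_i)$ represents the posterior by the latent density
\begin{equation}\label{eq:latent}
q(z)=\prod_{i=1}^d q_{y_i}(z_i),\qquad
q_y(z)\propto r(z)\exp\{-\varphi(z)^2+y\varphi(z)\}.
\end{equation}
The \emph{flat universe} of \citet{chin} is the case $r\equiv1$. Any representation
of the prior as a nondecreasing function of a scalar variable with a positive,
locally Lipschitz density has this form, with $T$ the increasing transport map to
the flat latent prior. We write $V_y=-\log q_y$.

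The sampler has a step size $h>0$ and an integer parameter $L\ge1$. In each
iteration it stays put with probability $1/2$. Otherwise it draws a momentum
$p\sim N(0,I_d)$ and a uniform $n\in\{L,\dots,3L\}$, takes $n$ leapfrog steps of
size $h$ for the Hamiltonian $\sum_i\{V_{y_i}(z_i)+p_i^2/2\}$, and applies the
Metropolis test. The range of $n$ matches the travel time randomization of
\citet{chin}, and an iteration uses $L$ gradient evaluations on average.

Fix any constant $K\ge1$. We call the sampler \emph{well tuned} if
\begin{enumerate}
\item[(T1)] $h\,r(z)\le K$ and $h\,|r'(z)|/r(z)\le K$ for all $z$, where $r'$ is
the version of the derivative that the sampler uses;
\item[(T2)] at stationarity, proposals are accepted with probability at least $0.65$.
\end{enumerate}
Condition (T1) says that a step of length $h$ changes $x$ and $\log r$ by bounded
amounts. For the flat universe it reads $h\le K$, and with $K=2$ it allows every
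step size at which the leapfrog integrator is stable in the slab. Condition (T2)
covers the classical optimal acceptance rate $0.651$ \citep{beskos} and the rate
$0.8$ used by \citet{chin}.

We use two measures of cost. The mixing cost $\Cmix$ is $L$ times the number of
iterations needed to come within $1/d$ of $q$ in total variation, from every
initial law whose density relative to $q$ is at most $2$. The estimation cost
$\Cvar$ is $L$ times the asymptotic variance, for the stationary chain, of the
average of the inclusion indicator $\one\{x_1\ne0\}$.

\subsection{Comparing arbitrary, pinched, and flat universes}

Our first theorem limits what any universe can achieve. Its proof is in
Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $y=(0,1,0,1,\dots)$. There are constants $c>0$ and $d_0$, depending only on
$\pslab$ and $K$, such that for $d\ge d_0$, every well-tuned sampler on every
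universe satisfies
\[
\min(\Cmix,\Cvar)\ \ge\ c\,\max\bigl(d^{2/5},\ d^{7/15}L^{-1/3}\bigr).
\]
\end{theorem}

The following heuristic explains the exponent. Measure $z$ in units of $h$.
Suppose the latent density has height $a$ at an end of the universe and keeps that
order of magnitude along a neck of length $\ell$. A coordinate then passes between
spike and slab once in $1/a$ steps. The likelihood makes the gradient jump by order
$a$, so each passage causes an energy error of order $a$. Over a trajectory of
$\ell$ steps, these errors have total variance $d\ell a^3$, which favors a low,
short neck. On the other hand, about $da\ell$ coordinates lie in the neck, where
curvature gives each an error of order $\ell^{-2}$. These errors have total
variance $da/\ell^3$, which favors a long neck. Keeping both variances bounded
forces $a\lesssim d^{-2/5}$, with equality at $\ell\asymp d^{1/5}$.

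The difficulty in the proof is that $r$ may have structure on every scale. Taylor
expansion of the energy error is then unavailable, and one must rule out a design
whose errors cancel those of the kink. We do so by integrating the one-step error
against functions that are nearly invariant under the leapfrog map.

The heuristic also suggests a construction. Let $\eta=(d\log^2d)^{-1/15}$ and
define the \emph{pinched universe} by
\begin{equation}\label{eq:pinched}
r(z)=\eta^2+\frac{(z^2-b^2)^2}{1+(z^2-b^2)^2},\qquad T(z)=\int_0^z r(s)\diff s,
\end{equation}
where $b>0$ is chosen so that $T(b)=w/2$. The spike occupies $[-b,b]$, and at each
end the latent density falls to order $\eta^2$ along a neck of width $\eta$. The
construction does not use the data.

\begin{theorem}\label{thm:upper}
Fix $\pslab$ and $y_{\max}<\infty$. For all sufficiently large $d$, all data with
$\max_i|y_i|\le y_{\max}$ and all integers $1\le L\le d^{1/5}$, the sampler on the
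pinched universe with $h=\eta^3L^{-1/3}$ is well tuned and satisfies
\[
\Cmix\ \le\ d^{7/15}L^{-1/3}\log^2d .
\]
For $L=\lfloor d^{1/5}\rfloor$ it satisfies $\Cmix\le d^{2/5}\log^2d$. Both bounds
also hold for initial laws whose density relative to $q$ is at most $d$.
\end{theorem}

The proof, in Appendix~\ref{app:upper}, compares the Metropolis chain with a
product of one-dimensional chains. Theorems~\ref{thm:lower} and~\ref{thm:upper}
show that one universe has optimal worst-case mixing cost, up to logarithms, for
all $L\le d^{1/5}$ at once, and that longer trajectories cannot lower the exponent.

The pinching is necessary for this rate, in the sense that tuning alone does not
achieve it. The next theorem is a mixing time counterpart, valid for every travel
time, of the step size scaling of \citet{dinh}. Its proof is in
Appendix~\ref{app:flat}.

\begin{theorem}\label{thm:flat}
In the setting of Theorem~\ref{thm:lower}, every well-tuned sampler on the flat
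universe satisfies $\min(\Cmix,\Cvar)\ge c\,d^{1/2}$.
\end{theorem}

\section{Discussion}

We have treated the shape of the latent universe as a design variable and found
the best exponent it can give the well-tuned leapfrog sampler on normal means
posteriors. The kink at the ends of the universe can be traded for a bottleneck,
and the best trade has exponent $2/5$, strictly between the exponents for smooth
and for kinked targets. Since the normal means model is a linear regression, the
lower bound also holds in the worst case over regression designs. The upper bound
is proved only for normal means. The guaranteed gain over the flat universe is
$d^{1/10}$ up to logarithms, and we make no claim about its size at moderate $d$.

The lower bound does not cover exact simulation, unadjusted schemes, partial
refreshment, Laplace momentum, several latent variables per coefficient,
universes adapted separately to each coordinate, or integrators that locate the
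kinks, such as those of \citet{tran}. Within the tuning conditions used here, an
improvement on $d^{2/5}$ requires a change of this kind. We leave open whether
(T1) and (T2) can be removed, and how the optimal universe changes when $\pslab$
tends to zero with $d$.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $w$ and $K$.
Unlabeled norms are $L^2$ norms for Lebesgue measure. By an affine change of $z$
we may assume that $h=1$ and $T(0)=w/2$, so that $r\le K$ and $|r'|\le Kr$. Put
$a=r(0)$. In this appendix $y\in\{0,1\}$ denotes the datum of a single coordinate.
We write $g_y=V_y'$ and $g=g_0$, so that $g_1=g-\varphi'$.

In place of the momentum $p$ we use the half-step momentum $u=p-g_y(z)/2$. This
change of variables preserves area. The leapfrog step and the Hamiltonian become
\[
\Phi_y(z,u)=\bigl(z+u,\ u-g_y(z+u)\bigr),\qquad
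H_y(z,u)=V_y(z)+\tfrac12\{u+g_y(z)/2\}^2 .
\]
The map $\Phi_y$ is an area-preserving bijection, being a composition of shears.
Denote the error of the trapezoid rule by
$\Tr[k](z,u)=\int_z^{z+u}k-u\{k(z)+k(z+u)\}/2$. The one-step energy error is
\begin{equation}\label{eq:delta}
\Delta_y:=H_y\circ\Phi_y-H_y=\Tr[g_y]+\tfrac18\{g_y(z+u)^2-g_y(z)^2\}.
\end{equation}

On the compact interval $\mathcal Z=\{|\varphi|\le1\}$ we have $q_y\asymp r$ and
$|g_y|\le4K$. Call $m(I)=\int_Iq_0$ the \emph{mass} of an interval $I$. For a
small constant $\kappa>0$, let $\mathcal N$ be the set of $z$ such that the
interval between $0$ and $z$ has mass at most $2000\kappa$. We fix $\kappa$,
depending only on $w$, so small that $\mathcal N\subset\mathcal Z$, that $T>-w/2$
on $\mathcal N$, and that
\begin{equation}\label{eq:cov}
\var_{q_0}(f)\gtrsim1,\qquad \cov_{q_0}(f,\one\{\varphi\ne0\})\gtrsim1
\end{equation}
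for every $f:\R\to[0,1]$ that equals $\one\{z>0\}$ outside $\mathcal N$. This is
possible because, for $\one\{z>0\}$ itself, both quantities are positive constants
determined by $w$.

Call $I$ \emph{tame} if $|I|\int_Ig^2\le1$, and \emph{critical} if equality holds.
On a tame interval $V_0$ varies by at most $1$, by the Cauchy--Schwarz inequality.
A critical interval in $\mathcal Z$ has length at least $1/(4K)$. Let $I_0$ be the
largest tame interval centered at $0$ with mass at most $\kappa$, and let
$\ell_0=|I_0|$. Then $q_y\asymp a$ on $I_0$ and $\ell_0\gtrsim1$. Moreover, either
$I_0$ is critical or $\ell_0\asymp1/a$.

The theorem follows from three estimates, which we prove afterwards. They concern
the kink, the neck, and the rate at which the sampler crosses the neck. Let $P$ be
the transition operator of the sampler and
$\mathcal E(f)=\langle f,(1-P)f\rangle_q$ its Dirichlet form.

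\begin{lemma}\label{lem:kink}
We have $a^3\min(L,\ell_0,a^{-1/2})\lesssim1/d$.
\end{lemma}

\begin{lemma}\label{lem:neck}
If $I_0$ is critical, there is a critical interval $I\subset\mathcal N$ with
$m(I)\le m(I_0)$ whose length $\ell$ and height $F=m(I)/\ell$ satisfy
$dF\lesssim\ell^3\max(1,\ell/L)^2$.
\end{lemma}

\begin{lemma}\label{lem:slow}
Let $I\subset\mathcal N$ be tame, with length $\ell$ and height $F=m(I)/\ell$. Then
\[
\frac1{\min(\Cmix,\Cvar)}\lesssim\frac1d+F\min(1,L/\ell).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:slow}, it suffices to find a tame interval in $\mathcal N$ with
\begin{equation}\label{eq:goal}
F\min(1,L/\ell)\lesssim\min\bigl(d^{-2/5},\,d^{-7/15}L^{1/3}\bigr).
\end{equation}
The right side equals $d^{-2/5}$ exactly when $L\ge d^{1/5}$.

If $I_0$ is not critical, then $\ell_0\asymp1/a$, and Lemma~\ref{lem:kink} gives
$a\lesssim\max\{(dL)^{-1/3},d^{-2/5}\}$. For $I_0$, the left side of
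\eqref{eq:goal} is of order $a\min(1,La)$. This is $O(d^{-2/5})$ if
$L\ge d^{1/5}$ and $O(d^{-2/3}L^{1/3})$ otherwise, as required.

Suppose that $I_0$ is critical, with height $F_0\asymp a$, and take $I$ from
Lemma~\ref{lem:neck}, so that $F\ell\le F_0\ell_0$. If $F\ge F_0$, then
$\ell\le\ell_0$ and the inequality of Lemma~\ref{lem:neck} also holds for $I_0$.
If $F<F_0$, then each of $F^3L$, $F^3\ell$ and $F^{5/2}$ is smaller than its
counterpart for $I_0$, and the inequality of Lemma~\ref{lem:kink} also holds for
$I$. In either case one of the two intervals satisfies both
\begin{equation}\label{eq:both}
F^3\min(L,\ell,F^{-1/2})\lesssim1/d
\qquad\text{and}\qquad
dF\lesssim\ell^3\max(1,\ell/L)^2 .
\end{equation}

If $\ell\le L$, the second inequality gives $\ell\gtrsim(dF)^{1/3}$. The first
then gives $F^{10/3}\lesssim d^{-4/3}$ or $F^{5/2}\lesssim d^{-1}$, so that
$F\lesssim d^{-2/5}$. Since also $F\lesssim L^3/d$, we obtain
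$F\lesssim(d^{-2/5})^{8/9}(L^3/d)^{1/9}=d^{-7/15}L^{1/3}$.

If $\ell>L$, the first inequality gives $F\lesssim\max\{(dL)^{-1/3},d^{-2/5}\}$,
which settles the case $L\ge d^{1/5}$. For $L<d^{1/5}$, the second gives
$\ell\gtrsim(dFL^2)^{1/5}$, and hence
$FL/\ell\lesssim F^{4/5}L^{3/5}d^{-1/5}\lesssim d^{-7/15}L^{1/3}$.
\end{proof}

To prove the three estimates, we first turn (T2) into a statement about one
coordinate. Let $\psi_y=(2\pi)^{-1/4}e^{-H_y/2}$, which has norm one, and define
\[
D_y(n)=\|\psi_y\circ\Phi_y^n-\psi_y\|,\qquad
N(n)=\max_{y\in\{0,1\}}\ \max_{1\le j\le n}D_y(j).
\]

\begin{lemma}\label{lem:accept}
For all $n\ge1$, we have $N(n)\lesssim d^{-1/2}\max(1,n/L)$.
\end{lemma}

\begin{proof}
Bounding a minimum by a geometric mean, the stationary acceptance rate of $n$-step
proposals is at most
\[
\prod_{i=1}^d\int\psi_{y_i}\cdot\psi_{y_i}\circ\Phi_{y_i}^n
=\prod_{i=1}^d\{1-D_{y_i}(n)^2/2\}
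\le\exp\bigl[-\lfloor d/2\rfloor\{D_0(n)^2+D_1(n)^2\}/2\bigr].
\]
Let $A$ be the set of $n\in\{L,\dots,3L\}$ whose acceptance rate is at least $0.1$.
Then $D_y\lesssim d^{-1/2}$ on $A$. By (T2), $|A|\ge11M/18$, where $M=2L+1$. For
$1\le j\le M/5$ we have $2|A|>M+j$, so $A$ meets $A+j$ and $j$ is a difference of
two elements of $A$. This range of $j$ is empty only if $L=1$, in which case $A$
contains $1$ or equals $\{2,3\}$. Composition with $\Phi_y$ is unitary, so
$D_y(j\pm k)\le D_y(j)+D_y(k)$. Thus $D_y(j)\lesssim d^{-1/2}$ for
$1\le j\le\max(1,M/5)$, and subadditivity gives the claim.
\end{proof}

The next lemma replaces Taylor expansion. It says that if errors do not
accumulate over $n$ steps, then the one-step error is nearly orthogonal to every
nearly invariant function.

\begin{lemma}\label{lem:dual}
Let $J\subset\mathcal Z$ be an interval on which $r\asymp F$. Put
\[
B=\{(z,u):z\in J,\ z+u\in J,\ |u|\le9K\},\qquad \varepsilon=N(n)/\sqrt F .
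\]
Then $\|\Delta_y\|_{L^2(B)}\lesssim\varepsilon$. If $\gamma$ vanishes outside $B$
and $|\gamma|\lesssim1$, then
\[
\Bigl|\int\Delta_y\gamma\Bigr|\lesssim
\varepsilon\bigl(\|\gamma\|/n+\|\gamma\circ\Phi_y-\gamma\|+\varepsilon\bigr).
\]
\end{lemma}

\begin{proof}
Drop the subscript $y$ and let $Uk=k\circ\Phi$. On $B$ the error $\Delta$ is
bounded, and both $\psi$ and $U\psi=\psi e^{-\Delta/2}$ are of order $\sqrt F$.
Hence $F\|\Delta\|_{L^2(B)}^2\lesssim D(1)^2$, which is the first claim.

The average $\bar\psi=n^{-1}\sum_{j=0}^{n-1}U^j\psi$ satisfies
$\|\psi-\bar\psi\|\le N(n)$ and $\|U\bar\psi-\bar\psi\|\le N(n)/n$. For any
$\Theta\in L^2$, therefore,
\[
|\langle U\psi-\psi,\Theta\rangle|
=|\langle U\bar\psi-\bar\psi,\Theta\rangle
+\langle\psi-\bar\psi,U^{-1}\Theta-\Theta\rangle|
\le N(n)\bigl(\|\Theta\|/n+\|U\Theta-\Theta\|\bigr).
\]
Take $\Theta=\gamma/\psi$. The inner product on the left is
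$\int(e^{-\Delta/2}-1)\gamma=-\frac12\int\Delta\gamma+O(\varepsilon^2)$. On the
right, $\|\Theta\|\lesssim F^{-1/2}\|\gamma\|$ and
\[
U\Theta-\Theta=\frac{U\gamma-\gamma}{U\psi}
+\gamma\Bigl(\frac1{U\psi}-\frac1\psi\Bigr).
\]
Since $U\psi\gtrsim\sqrt F$ on $B\cup\Phi^{-1}B$, this has norm
$\lesssim F^{-1/2}(\|U\gamma-\gamma\|+\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kink}]
Subtracting the errors for the two data values removes the error due to the
universe alone. By \eqref{eq:delta},
\begin{equation}\label{eq:diff}
\Delta_1-\Delta_0=-\Tr[\varphi']
+\tfrac18\bigl[\varphi'^2-2g\varphi'\bigr]_z^{z+u},
\end{equation}
and $\varphi'=r\one_{(0,\infty)}$ on $I_0$. For a fixed $z'=z+u>0$ in $I_0$, the
right side is an affine function of $z\in I_0\cap(-\infty,0)$ with slope
$-r(z')/2$. Its $L^2$ norm over a small fixed box $-c<z<0<z'<c$ is thus
$\gtrsim a$. Lemma~\ref{lem:accept} and the first claim of Lemma~\ref{lem:dual},
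with $n=1$, give
\begin{equation}\label{eq:onestep}
a^3\lesssim1/d .
\end{equation}

Let $\theta>0$ be a small constant to be chosen, and let
$n=\lfloor\theta\min(L,\ell_0,a^{-1/2})\rfloor$. If $n<1/\theta$, then
\eqref{eq:onestep} proves the lemma, so assume $n\ge1/\theta$. Until $\theta$ is
chosen, implied constants do not depend on it. We apply Lemma~\ref{lem:dual} with
$J=[-n,n]\subset I_0$ and $F=a$. Since $I_0$ is tame and
$r'/r=-g+2\varphi\varphi'$,
\begin{equation}\label{eq:small}
an^2\le\theta^2,\qquad \int_Jg^2\le\frac\theta n,\qquad
\int_J|g|\le\sqrt{2\theta},\qquad \int_J|r'|\lesssim a\sqrt\theta .
\end{equation}
In particular $V:=V_0-V_0(0)$ satisfies $|V|\le\sqrt{2\theta}\le1/4$ on $J$.

\emph{The test function.} For $z\in J$ and an energy $e\in[1,2]$, let
\[
t(z,e)=\int_0^z\{2e-2V(s)\}^{-1/2}\diff s
\]
be the exact travel time from $0$ to $z$. Fix a smooth $\xi\ge0$, not identically
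zero, supported in $[1,2]$, and a smooth $\chi$ supported in $[-1/2,1/2]$ with
$\chi(0)=1$. Define
\[
\Gamma(z,e)=\xi(e)\,\chi(z/n)\sin\{2\pi t(z,e)\},\qquad
\gamma(z,u)=\one\{p>0\}\,\Gamma(z,e),
\]
where $p=u+g(z)/2$ and $e=p^2/2+V(z)$. We use this same $\gamma$ for both values of
$y$. It is supported in $B$, and $\|\gamma\|\lesssim\sqrt n$. The function $\Gamma$
is $O(1)$-Lipschitz in $z$ and $O(n)$-Lipschitz in $e$.

\emph{Near invariance.} Both $\gamma$ and $\gamma\circ\Phi_y$ vanish outside
$B'=\{|z|\le n/2+9K,\ |u|\le9K\}$, and $B'\subset B$ for small $\theta$. On $B'$ put
\[
\omega(z,u)=|g(z)|+|g(z+u)|+\int_{|s-z|\le9K}|g(s)|\diff s ,
\]
so that $\|\omega\|_{L^2(B')}\lesssim n^{-1/2}$ by \eqref{eq:small}. At the point
$\Phi_y(z,u)$, the quantities $z,p,e$ take the values
\[
z'=z+p-g(z)/2,\qquad
p'=p-\tfrac12\{g(z)+g(z')\}+y\varphi'(z'),\qquad
e'=e+\Delta_0+O(a).
\]
If $p>0$ and $e\in[1,2]$, then
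\[
t(z+p,e)-t(z,e)=\int_z^{z+p}\{p^2+2V(z)-2V(s)\}^{-1/2}\diff s=1+O(\omega).
\]
So whenever $p>0$ we have $|\Gamma(z+p,e)-\Gamma(z,e)|\lesssim1/n+\omega$. If $p$
and $p'$ are both positive, the Lipschitz bounds and $na\le1/n$ now give
\begin{equation}\label{eq:inv}
|\gamma\circ\Phi_y-\gamma|\lesssim1/n+\omega+n|\Delta_0| .
\end{equation}
If they are not both positive and the left side of \eqref{eq:inv} is nonzero, then
$|p-p'|\ge1$. This forces $\omega\gtrsim1$, so \eqref{eq:inv} holds again. Hence
$\|\gamma\circ\Phi_y-\gamma\|\lesssim n^{-1/2}+n\varepsilon$, and
Lemma~\ref{lem:dual} yields
\begin{equation}\label{eq:pairup}
\Bigl|\int(\Delta_1-\Delta_0)\gamma\Bigr|
\lesssim\varepsilon n^{-1/2}+n\varepsilon^2 .
\end{equation}

\emph{The contribution of the kink.} On the support of $\gamma$,
\[
\Tr[\varphi']=r(z)\Tr[\one_{(0,\infty)}]
+O\Bigl(\int_{|s-z|\le9K}|r'(s)|\diff s\Bigr).
\]
By \eqref{eq:small}, this remainder and the bracket in \eqref{eq:diff} contribute
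$O(a\sqrt\theta)$ to the integral in \eqref{eq:pairup}. The term
$\Tr[\one_{(0,\infty)}]$ vanishes unless $z$ and $z+u$ have opposite signs, and
equals $z+u/2$ if $z<0<z+u$. On the bounded part of $B$ where it is nonzero, we
have $r(z)=a\{1+O(\sqrt\theta)\}$ and
\[
\gamma(z,u)=\one\{u>0\}\,\xi(u^2/2)\sin(2\pi z/u)+O(|g(z)|+\sqrt\theta).
\]
Since $\int_{-u}^0(z+u/2)\sin(2\pi z/u)\diff z=-u^2/(2\pi)$, we obtain
\[
\int(\Delta_1-\Delta_0)\gamma
=\frac a{2\pi}\int_0^\infty u^2\xi(u^2/2)\diff u+O(a\sqrt\theta).
\]
Choose $\theta$ so small that this is $\gtrsim a$. By \eqref{eq:pairup}, either
$\varepsilon^2\gtrsim a^2n$ or $\varepsilon^2\gtrsim a/n\ge a^2n$. As $n\le L$,
Lemma~\ref{lem:accept} gives $\varepsilon^2\lesssim1/(da)$. Thus
$a^3n\lesssim1/d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neck}]
Start with $I=I_0$. As long as some critical interval meets $I$ and has mass at
most $0.999\,m(I)$, replace $I$ by that interval. The intervals visited have total
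mass at most $1000\kappa$, so they lie in $\mathcal N$. The procedure stops,
because their lengths are at least $1/(4K)$ and $q_0$ has a positive minimum on
$\mathcal Z$. Let $I$ be the final interval. We will show that a small energy
error would make $V_0$ almost linear around $I$, so that the procedure could have
continued.

Let $J$ and $J'$ be concentric with $I$, of lengths $1.02\ell$ and $1.01\ell$. Both
components of $J\setminus I$ are tame. Otherwise one of them would contain a
critical interval sharing an endpoint with $I$, of mass at most $e^2m(I)/100$.
It follows that $J\subset\mathcal N$, that $r\asymp q_0\asymp F$ on $J$, and that
$\|g\|_{L^2(J)}\lesssim\ell^{-1/2}$.

Put $\varepsilon=N(\lceil\ell\rceil)/\sqrt F$. By Lemma~\ref{lem:accept}, it
suffices to show that $\varepsilon\gtrsim\ell^{-3/2}$. Suppose instead that
$\varepsilon=o(\ell^{-3/2})$ along a sequence of instances with $w$ and $K$ fixed.
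Call $\gamma$ \emph{regular} if it is supported in the set $B$ of
Lemma~\ref{lem:dual}, bounded by $O(1)$, $O(1/\ell)$-Lipschitz in $z$ and
$O(1)$-Lipschitz in $u$. Then $\gamma\circ\Phi_0-\gamma$ is
$O(1/\ell+|g(z+u)|)$, and it vanishes unless $z+u\in J$ and $|u|\lesssim1$. Its norm
is thus $O(\ell^{-1/2})$, and Lemma~\ref{lem:dual} gives, uniformly over regular
$\gamma$,
\begin{equation}\label{eq:regular}
\int\Delta_0\gamma=o(\ell^{-2}).
\end{equation}
Fix a smooth $\xi\ge0$, not identically zero, supported in $(0,t_0)$, where
$t_0=10^{-4}/K$.

\emph{The gradient is almost affine.} Write
$\nabla_t^2g(z)=g(z+t)-2g(z)+g(z-t)$. Equation~\eqref{eq:delta} gives the exact
identity
\begin{equation}\label{eq:triangle}
\Delta_0(z-t,t)+\Delta_0(z,t)-\Delta_0(z-t,2t)=\tfrac t2\,\nabla_t^2g(z).
\end{equation}
Let $\beta(s)$ be the probability density proportional to
$\int t\,\xi(t)(t-|s|)_+\diff t$, and let $\bar g=\beta*g$. Write $J'=[z_1,z_2]$
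and take any $z_0=\alpha z_1+(1-\alpha)z_2$ in $J'$. Let $\chi$ be the tent
function supported on $J'$ with
$\chi''=\alpha\delta_{z_1}+(1-\alpha)\delta_{z_2}-\delta_{z_0}$. Then
$|\chi|\lesssim\ell$, $|\chi'|\le1$ and $\nabla_t^2\chi=\chi''*(t-|\cdot|)_+$.

Integrate \eqref{eq:triangle} against $\chi(z)\xi(t)/\ell$. The left side becomes
$\int\Delta_0\gamma$ for the regular function
\[
\gamma(z,u)=\ell^{-1}\bigl\{\chi(z+u)\xi(u)+\chi(z)\xi(u)
-\tfrac12\chi(z+u/2)\xi(u/2)\bigr\}.
\]
After moving $\nabla_t^2$ onto $\chi$, the right side becomes a fixed positive
multiple of
\[
\ell^{-1}\{\alpha\bar g(z_1)+(1-\alpha)\bar g(z_2)-\bar g(z_0)\}.
\]
By \eqref{eq:regular}, $\bar g$ is therefore within $o(1/\ell)$ of an affine
function $\Lambda$, uniformly on $J'$.

Next, $\bar g-g=\int_0^{t_0}\beta(s)\nabla_s^2g\diff s$. Split this integral at
$s=\zeta$. For $s>\zeta$, use \eqref{eq:triangle} and the first claim of
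Lemma~\ref{lem:dual}. This gives
$\|\bar g-g\|_{L^2(J')}\lesssim\zeta\ell^{-1/2}+\varepsilon/\zeta$ for every
$\zeta\in(0,t_0)$. Since $\varepsilon=o(\ell^{-1/2})$, we conclude that
\begin{equation}\label{eq:affine}
\|g-\Lambda\|_{L^2(J')}=o(\ell^{-1/2}),\qquad
\|g-\Lambda\|_{L^1(J')}=o(1),\qquad
\|g^2-\Lambda^2\|_{L^1(J')}=o(\ell^{-1}).
\end{equation}

\emph{The gradient is almost constant.} Let $z_*$ be the center of $I$. Fix a
smooth odd function $\chi_1$ supported in $[-1/4,1/4]$ with
$\int s\chi_1(s)\diff s=1$, and put $\chi_\ell(z)=\chi_1\{(z-z_*)/\ell\}$. Apply
\eqref{eq:regular} to $\gamma=\chi_\ell(z+u/2)\xi(u)$. We have
$\Tr[g]=\Tr[g-\Lambda]$, and for any $k$,
\[
\int\Tr[k](z,u)\,\chi_\ell(z+u/2)\diff z
=\int k(s)\Tr[\chi_\ell](s-u/2,u)\diff s .
\]
As $|\Tr[\chi_\ell]|\lesssim\ell^{-2}$ for $|u|\le t_0$, the trapezoid term of
\eqref{eq:delta} contributes $o(\ell^{-2})$, by \eqref{eq:affine}. In the remaining
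term, replacing $g^2$ by $\Lambda^2$ changes the integral by $o(\ell^{-2})$, as one
sees by moving the difference onto $\chi_\ell$. Finally,
\[
\tfrac18\{\Lambda(z+u)^2-\Lambda(z)^2\}=\tfrac14\,u\,\Lambda'\Lambda(z+u/2),
\]
and the integral of this against $\gamma$ is
$\frac14(\Lambda')^2\ell^2\int u\,\xi(u)\diff u$. Hence $\Lambda'=o(\ell^{-2})$.

Thus $g$ is within $o(\ell^{-1/2})$ of a constant in $L^2(J')$. Since $I$ is
critical, the constant is $\pm\{1+o(1)\}/\ell$. Translate $I$ by $0.004\ell$ in the
direction of increasing $V_0$, and move one endpoint by $o(\ell)$ to make it
critical again. The new interval meets $I$ and has mass
$\{e^{-0.004}+o(1)\}m(I)$, which is eventually less than $0.999\,m(I)$. This
contradicts the choice of $I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $f$ be the function of the first coordinate that is $0$ to the left of $I$, is
$1$ to the right of $I$, and interpolates linearly on $I$. That coordinate has
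datum $0$, and we omit the subscript. Put $k(z,u)=|f(z+u)-f(z)|$.

Where $k\ne0$, the point $z$ is within $|u|$ of $I$, so
$r(z)\lesssim Fe^{K|u|}$. Also $|u|\le|p|+K/2+K|\varphi(z)|$. Therefore, for some
$c>0$,
\[
\psi^2\lesssim r(z)\,e^{-\varphi(z)^2-p^2/2}\lesssim Fe^{-cu^2}
\quad\text{on }\{k\ne0\}.
\]
Since $\int k\diff z=|u|$ and $k\le|u|/\ell$, we get $\int k\psi^2\lesssim F$ and
$\int k^2\psi^2\lesssim F/\ell$.

Fix $n\le3L$. If $\psi>2\psi\circ\Phi^j$, then
$\psi\le2(\psi-\psi\circ\Phi^j)$. So the set where this happens for some
$0\le j<n$ has $\psi^2$-measure at most $4nN(n)^2$. Off that set, we use
$|f\circ\Phi^n-f|\le\min(1,\sum_{j<n}k\circ\Phi^j)$ and preservation of area. This
gives
\[
\int(f\circ\Phi^n-f)^2\psi^2
\le4nN(n)^2+4\min\Bigl(n\int k\psi^2,\ n^2\int k^2\psi^2\Bigr).
\]
Rejections only decrease the Dirichlet form, so by Lemma~\ref{lem:accept},
\[
\mathcal E(f)\lesssim L\{1/d+F\min(1,L/\ell)\}.
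\]

The operator $P$ is self-adjoint with spectrum in $[0,1]$. Start the chain from
the law with density $1+f-\E_qf\le2$. After $t$ iterations, the mean of $f$
exceeds $\E_qf$ by $\cov_q(f,P^tf)\ge\var_q(f)-t\,\mathcal E(f)$. This excess is a
lower bound on the total variation distance, so \eqref{eq:cov} gives
$\Cmix\gtrsim L/\mathcal E(f)$ for large $d$. By the spectral theorem and the
Cauchy--Schwarz inequality, the asymptotic variance of $\one\{x_1\ne0\}$ is at
least $\cov_q(f,\one\{x_1\ne0\})^2/\mathcal E(f)$. Hence also
$\Cvar\gtrsim L/\mathcal E(f)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We return to the coordinates of \eqref{eq:pinched}. Constants now depend on $w$
and $y_{\max}$, and all estimates are for large $d$, uniformly in the data, in
$L\le d^{1/5}$ and in $n\in\{L,\dots,3L\}$. Put $\tau=Lh$ and $R=\log d$. Because
$L=o(\eta^{-3})$, we have
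\begin{equation}\label{eq:scales}
h\le\eta^3,\qquad \tau h^2=\eta^9,\qquad \tau=o(\eta),\qquad L\tau\eta^2=o(1).
\end{equation}

The integral $\int_0^br$ is continuous and increasing in $b$, is at most $2b$, and
tends to infinity with $b$ uniformly in $\eta$. So $b$ exists and $b\asymp1$. Define
the local scale
\[
\lambda(z)=\min\bigl\{1,\ \eta+\bigl||z|-b\bigr|\bigr\}.
\]
Then $r\asymp\lambda^2$ and $|r'|\lesssim\lambda$, while $r'$, $r''$ and $r'''$ are
$O\{(1+|z|)^{-5}\}$. Hence $|(\log r)^{(j)}|\lesssim\lambda^{-j}$ for $j=1,2,3$,
and (T1) follows from \eqref{eq:scales}. Also
$q_y\lesssim\lambda^2e^{-cz^2}$, and $q_y\asymp\lambda^2$ on each fixed bounded set.

Consider one coordinate and write $g=V_y'$. Since $r(\pm b)=\eta^2$ and
$r'(\pm b)=0$, we can write $g=g_c+g_s$, where $g_c$ is continuous and $g_s$ is a
step function with jumps at $\pm b$. Away from $\pm b$,
\begin{equation}\label{eq:gbounds}
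|g|\lesssim\lambda^{-1}+|z|,\qquad |g_s|\lesssim\eta^2,\qquad
|g_c'|\lesssim\lambda^{-2},\qquad |g_c''|\lesssim\lambda^{-3},
\end{equation}
and $g_c'$ jumps by $O(\eta^4)$ at $\pm b$. Let $z_0=z,z_1,\dots,z_n$ be the
leapfrog positions from $(z,p)$, let $p_n$ be the final momentum, and let
$\Delta^{(n)}$ be the total energy error.

\begin{lemma}\label{lem:energy}
Put $\rho=1+|z|+|p|$. Almost everywhere, $|z_n|+|p_n|\lesssim\rho$ and
$|\Delta^{(n)}|\lesssim\eta^5\rho^6$. Under $q_y\otimes N(0,1)$, we have
$\E(\Delta^{(n)})^2\lesssim\eta^{15}$.
\end{lemma}

\begin{proof}
Let $v_j=(z_{j+1}-z_j)/h$. By \eqref{eq:gbounds}, the total variation of the
sequence $p,v_0,\dots,v_{n-1},p_n$ is at most
\begin{equation}\label{eq:tv}
C\tau\bigl(\eta^{-1}+|z|+\tau\max_j|v_j|\bigr).
\end{equation}
So the sequence and its total variation are both $O(\rho)$, and
$|z_j-z|\lesssim\tau\rho$. Since $\lambda$ is $1$-Lipschitz and at least $\eta$, we
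have $\lambda\gtrsim\lambda(z)/\rho$ along the whole trajectory. Summing
\eqref{eq:delta}, written for step size $h$, gives
\[
\Delta^{(n)}=\sum_{j=0}^{n-1}\Tr[g](z_j,hv_j)
+\frac{h^2}8\{g(z_n)^2-g(z_0)^2\}.
\]
We discard the null set of trajectories with some $z_j=\pm b$. Each trapezoid
error is $O\{h^3\rho^6\lambda(z)^{-3}\}$, plus
$O(\eta^2h|v_j|+\eta^4h^2v_j^2)$ if the step crosses $\pm b$. Successive crossings
of the same point have velocities of opposite signs. The total variation bound
therefore shows that $\sum|v_j|$ over the crossing steps is $O(\rho)$.

For the last term, $|g(z_n)+g(z_0)|\lesssim\rho/\lambda(z)$, while
$|g(z_n)-g(z_0)|$ is $O\{\tau\rho^3\lambda(z)^{-2}\}$, plus $O(\eta^2)$ if there is a
crossing. A crossing requires $||z|-b|\lesssim\tau\rho$, and hence
$||z|-b|\lesssim\tau(1+|p|)$. By \eqref{eq:scales}, we arrive at
\[
|\Delta^{(n)}|\lesssim\rho^6\Bigl[\frac{\eta^9}{\lambda(z)^3}
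+h\eta^2\,\one\bigl\{\bigl||z|-b\bigr|\le C\tau(1+|p|)\bigr\}\Bigr].
\]
This gives the pointwise bound. The first term has second moment of order at most
$\eta^{18}\eta^{-3}$, because $q_y\lesssim\lambda^2e^{-cz^2}$. On the event in the
second term, $q_y\lesssim\eta^2(1+|p|)^2$. So that term has second moment of order
at most $h^2\eta^4\cdot\eta^2\tau=\eta^{15}$.
\end{proof}

Because of the kinks, the map $p\mapsto z_n$ is discontinuous and its range can
have holes. The next lemma shows that they are small. Call $z,z'\in[-R,R]$
\emph{connected} if $|z-z'|\le\tau$ and some $n$-step trajectory from $z$ to $z'$
has $z_1,\dots,z_{n-1}\notin\{-b,b\}$. This relation is symmetric, since
trajectories can be reversed.

\begin{lemma}\label{lem:holes}
For every $z\in[-R,R]$, the points of $[-R,R]\cap[z-\tau,z+\tau]$ not connected to
$z$ have measure $o(\tau)$. For $p\sim N(0,1)$, the law of $z_n$ on the event
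$\{|p|,|p_n|\le3\}$ dominates $c/\tau$ times Lebesgue measure on the points
connected to $z$.
\end{lemma}

\begin{proof}
We use the variational description of the leapfrog integrator \citep{marsden}.
Given $z_0=z$ and $z_n=z'$, minimize
\[
\sum_{j=0}^{n-1}\frac{(z_{j+1}-z_j)^2}{2h}-h\sum_{j=1}^{n-1}V_y(z_j).
\]
A minimizer exists because $V_y(s)\le C\{\log(1/\eta)+s^2\}$ and $\tau$ is small.
Taking one-sided derivatives shows that it satisfies
\begin{equation}\label{eq:pseudo}
z_{j+1}-2z_j+z_{j-1}=-h^2\{g_c(z_j)+s_j\},\qquad |s_j|\le C\eta^2,
\end{equation}
with $s_j=g_s(z_j)$ unless $z_j=\pm b$. If no interior point equals $\pm b$, it is
a leapfrog trajectory.

Let $e_j$ be the difference of two solutions of \eqref{eq:pseudo} that start at $z$.
Summing twice gives
\[
|e_j-je_1|\lesssim(jh)^2\bigl(\eta^{-2}\max_{i\le j}|e_i|+\eta^2\bigr).
\]
Since $\tau=o(\eta)$, it follows that
$|e_j-je_1|\le j|e_1|/2+C(jh\eta)^2$ for all $j\le n$. If $e_j=0$ for some
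$j\ge1$, then $|e_1|\lesssim jh^2\eta^2$, and so $|e_n|\lesssim\tau^2\eta^2$. Thus,
for each $j$, the endpoints of all solutions with $z_j=b$ lie in an interval of
length $O(\tau^2\eta^2)$, and likewise for $-b$. These intervals cover the
unconnected points and have total length $O(L\tau^2\eta^2)=o(\tau)$.

A trajectory between connected points has average velocity at most $1$ in absolute
value. By \eqref{eq:tv}, its initial and final momenta are at most $3$ in absolute
value. Near a trajectory whose interior points avoid $\pm b$, the map
$p\mapsto z_n$ is $C^1$. The same summation, applied to the linearized recursion,
gives $nh/2\le\partial z_n/\partial p\le3nh/2$. A change of variables proves the
second claim.
\end{proof}

We now build a product chain for comparison with the sampler. Fix $n$. For
coordinate $i$, let $\Psi_i$ consist of $n$ leapfrog steps followed by a momentum
flip. This is an area-preserving involution. Let $\Omega_i$ be the set of points
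in $[-R,R]^2$ whose image under $\Psi_i$ also lies in $[-R,R]^2$. Let
$\tilde\Psi_i$ equal $\Psi_i$ on $\Omega_i$ and the identity elsewhere, and let
$X_i=\Delta^{(n)}\one_{\Omega_i}$ be its energy error.

Write $\mu_i=q_{y_i}\otimes N(0,1)$, and let $\tilde\mu_i$ be $\mu_i$ conditioned
on $|z|\le R$. Let $\nu_i$ be the average of $\tilde\mu_i$ and its image under
$\tilde\Psi_i$. Then
\begin{equation}\label{eq:nu}
\frac{\mathrm{d}\nu_i}{\mathrm{d}\tilde\mu_i}=\frac{1+e^{-X_i}}2,
\qquad |X_i|\lesssim\eta^5R^6=o(1).
\end{equation}
Under $\nu=\bigotimes_i\nu_i$, let $Z$ and $Z'$ be the position vectors before and
after applying the maps $\tilde\Psi_i$. The pairs $(Z_i,Z_i')$ are independent, and
each is exchangeable.

\begin{lemma}\label{lem:gap}
Every bounded $f:\R^d\to\R$ satisfies
$\tau^2\eta\var_\nu f(Z)\lesssim\E_\nu\{f(Z')-f(Z)\}^2$.
\end{lemma}

\begin{proof}
First take a function $f$ of coordinate $i$ alone, and write $y=y_i$. By
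\eqref{eq:nu}, $Z_i$ has density comparable to $q_y$ on $[-R,R]$. By
\eqref{eq:gbounds}, $q_y$ changes there by a bounded factor over distances of order
$\tau$. By Lemma~\ref{lem:holes}, any two points of $[-R,R]$ at distance at most
$\tau$ are both connected to a set of points of measure at least $\tau/2$. Writing
a variance as half the mean squared difference of two independent copies, the same
lemma gives
\begin{equation}\label{eq:local}
\E_\nu\var_\nu\{f(Z_i')\mid Z_i\}\gtrsim\frac1\tau
\iint_{\substack{s,s'\in[-R,R]\\|s-s'|\le\tau}}
q_y(s)\{f(s)-f(s')\}^2\diff s\diff s' .
\end{equation}

Divide $[-R,R]$ into equal cells of length between $\tau/4$ and $\tau/2$. Under the
law of $Z_i$, let $m_j$ be the probability of cell $j$, and let $f_j$ and
$\sigma_j^2$ be the conditional mean and variance of $f$ on it. The right side of
\eqref{eq:local} is $\gtrsim\sum_jm_j\sigma_j^2+\sum_jm_j(f_{j+1}-f_j)^2$. By the
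Cauchy--Schwarz inequality,
\[
\sum_{k<l}m_km_l(f_k-f_l)^2\le
\Bigl(\sum_j\frac1{m_j}\sum_{k\le j<l}m_km_l\Bigr)\sum_jm_j(f_{j+1}-f_j)^2 .
\]
The distribution function $Q$ of $q_y$ satisfies $Q(1-Q)/q_y\lesssim\lambda^{-2}$.
On bounded sets this follows from $q_y\asymp\lambda^2$, and in the tails it is the
Gaussian Mills ratio bound in the variable $\varphi(z)$. The factor in parentheses
is therefore
\[
\lesssim\tau^{-2}\int_{-R}^R\lambda^{-2}
\lesssim\tau^{-2}(\eta^{-1}+R)\lesssim(\tau^2\eta)^{-1}.
\]
Hence the left side of \eqref{eq:local} is at least
$c\tau^2\eta\var_\nu f(Z_i')$.

In other words, the self-adjoint operator $f\mapsto\E_\nu\{f(Z_i')\mid Z_i\}$ has
squared norm at most $1-c\tau^2\eta$ on functions with mean zero. Decomposing each
factor into constants and mean-zero functions shows that the tensor product of
these operators obeys the same bound. This is the tensorization of maximal
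correlation \citep{witsenhausen}, and it proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $Y_i=\log(\mathrm{d}\nu_i/\mathrm{d}\tilde\mu_i)=-X_i/2+O(X_i^2)$. We have
$\E_{\tilde\mu_i}e^{-X_i}=1$ by preservation of area, and $\E_{\nu_i}X_i=0$ by
symmetry. Together with Lemma~\ref{lem:energy}, this shows that $X_i$ and $Y_i$
have means and second moments $O(\eta^{15})$ under both $\tilde\mu_i$ and $\nu_i$.
They are bounded by $O(\eta^5R^6)$, and $d\eta^{15}=1/\log^2d$.

Let $\mathcal G$ be the event that every coordinate lies in its set $\Omega_i$,
that $|\sum_iX_i|\le1$, and that $|\sum_iY_i|\le1$. By Lemma~\ref{lem:energy},
$\Omega_i$ contains almost every point with $\rho\le cR$. Gaussian tail bounds and
Bernstein's inequality show that $\mathcal G^c$ has probability at most
$\vartheta=\exp(-c\log^2d)$ under both $\nu$ and $\mu=\bigotimes_i\mu_i$. Moreover,
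$\sum_iX_i\to0$ in $\mu$-probability, so the acceptance rate tends to one. This
proves (T2).

On $\mathcal G$, we have $\mathrm{d}\nu/\mathrm{d}\mu\asymp1$, the vector $Z'$ is the
sampler's proposal, and the proposal is accepted with probability at least $1/e$.
Let $\mathcal E_n$ be the Dirichlet form of the $n$-step Metropolis update. For
$0\le f\le d$, Lemma~\ref{lem:gap} gives
\[
\var_q(f)\le\E_\mu(f-\E_\nu f)^2\lesssim\var_\nu(f)+d^2\vartheta
\lesssim(\tau^2\eta)^{-1}\{\mathcal E_n(f)+d^2\vartheta\}.
\]
Averaging over $n$ gives the same bound for the Dirichlet form $\mathcal E$ of the
sampler. This is a weak Poincar\'e inequality, which we iterate in the usual way
\citep{andrieu}. The transition operator $P$ has spectrum in $[0,1]$, so
\[
\var_q(Pf)\le\var_q(f)-\mathcal E(f)\le(1-c\tau^2\eta)\var_q(f)+Cd^2\vartheta .
\]
Let $f\le d$ be the initial density relative to $q$. The density after $t$
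iterations is $P^tf$, which also takes values in $[0,d]$. Since $\vartheta$ is
smaller than every power of $d$ and $\tau^2\eta\ge\eta^7$, we obtain
$\var_q(P^tf)\le d^{-2}$ after $t=O\{(\tau^2\eta)^{-1}\log d\}$ iterations. The total
variation distance is then at most $1/d$. The cost is
\[
Lt\lesssim\eta^{-7}L^{-1/3}\log d=d^{7/15}L^{-1/3}(\log d)^{29/15},
\]
which gives both bounds for large $d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

\begin{proof}
We use the notation of Appendix~\ref{app:lower}, where now $r\equiv a$. By
\eqref{eq:onestep}, $a$ is small for large $d$. Up to an additive constant,
$V_1(z)$ equals $0$ on $[-w/a,0]$ and $a^2z^2-az$ for $z>0$. Consider the set of
crossing states
\[
A=\{(z,u):1\le u\le2,\ -u/4<z<0\}.
\]
On $A$, equation~\eqref{eq:delta} gives $\Delta_1=-a(z+u/2)+O(a^2)$, so that
$|\Delta_1|\asymp a$.

Let $n=\min(L,\lfloor c_1/a\rfloor)$ for a small constant $c_1>0$, and follow a
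point of $A$ for $n$ steps in each time direction. Backward in time, it stays
inside the universe and moves at constant speed with no energy error. Forward in
time, the gradient is $O(a)$, so the half-step momentum stays in $[1/2,3]$ and
there is no further crossing. The trapezoid errors of these steps vanish because
$g_1$ is affine for $z>0$, and the remaining terms of \eqref{eq:delta} telescope
to $O(a^2)$.

The sets $\Phi_1^{-j}A$ for $0\le j<n$ are therefore disjoint, and each has the
area of $A$. On each of them, $\psi_1^2\asymp a$ and
$|H_1\circ\Phi_1^n-H_1|\asymp a$. Hence $D_1(n)^2\gtrsim na^3$, and
Lemma~\ref{lem:accept} gives $a^3\min(L,1/a)\lesssim1/d$.

For a small constant $c_2>0$, the interval $[-c_2/a,0]$ is tame and lies in
$\mathcal N$. Applying Lemma~\ref{lem:slow} to it gives
\[
\frac1{\min(\Cmix,\Cvar)}\lesssim\frac1d+a^2\min(L,1/a)
\lesssim\frac1d+\min\Bigl(a,\frac1{da}\Bigr)\lesssim d^{-1/2}. \qedhere
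\]
\end{proof}

\end{document}
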